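\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\W}{\mathrm{W}}
\newcommand{\OT}{\mathrm{OT}^{\epsilon}_{d^2}}
\newcommand{\Sk}{\mathrm{S}^{\epsilon}_{d^2}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Convergence of Gaussian measures in Sinkhorn divergence\\
on Hilbert space: a short proof by scalar convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
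\maketitle

\begin{abstract}
This work gives a short proof of a theorem of H\`a Quang Minh on Gaussian measures in
infinite dimensions: Hilbert-Schmidt convergence of the covariance operators, with
convergence of the means, forces the 2-Sinkhorn divergence to zero, and the resulting mode
of convergence is {\it strictly weaker} than that of the 2-Wasserstein distance.
We start from the same closed formula as the original proof, but replace all of its operator
perturbation estimates by the second derivative of one scalar function and one application
of Jensen's inequality. The conclusion is also stronger. The divergence between
$\Ncal(0,A)$ and $\Ncal(0,B)$ is at most $\frac{1}{\ep}\|A-B\|_{\HS}^2$, with optimal constant,
and the same argument gives a quadratic lower bound. Hilbert-Schmidt convergence is therefore
{\it necessary as well as sufficient}. In the reproducing kernel Hilbert space (RKHS) setting,
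the dimension-independent rate for an empirical Gaussian measure improves from
$n^{-1/2}$ to $n^{-1}$.
\end{abstract}

\section{Introduction}

This work concerns the convergence of Gaussian measures on a separable Hilbert space $\Hcal$
in the Sinkhorn divergence $\Sk$, the debiased form of entropic optimal transport with
quadratic cost \cite{Cuturi,Genevay,Feydy}. Its purpose is to give a simpler proof of the
main theorem of Minh \cite{Minh2021}.

For Gaussian measures the divergence is explicit. The formula was found in
\cite{Janati,Mallasto,Barrio} on $\R^d$ and in \cite{Minh2020} on Hilbert space.
From it, Minh (\cite{Minh2021}, Theorem 2) deduced that
\begin{equation}
\label{eq:original}
\Sk[\Ncal(m_A,A),\Ncal(m_B,B)] \leq \|m_A-m_B\|^2
+\frac{3}{\ep}\big[\|A\|_{\HS}+\|B\|_{\HS}\big]\|A-B\|_{\HS}.
\end{equation}
So the Hilbert-Schmidt norm controls $\Sk$, whereas the 2-Wasserstein distance $\W_2$ is governed by
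the trace norm \cite{Bogachev,Masarotto}. He went on to show (\cite{Minh2021}, Theorem 3) that
in infinite dimensions convergence in $\Sk$ is strictly weaker than convergence in $\W_2$, and that
the operator norm does not control $\Sk$. These results underlie the finite sample bounds in
\cite{Minh2021} and their application to Gaussian processes in \cite{MinhGP}.

The proof in \cite{Minh2021}, which is the only proof of \eqref{eq:original} that we know of,
estimates the trace terms and the log-determinant terms of the formula separately.
It rests on the Kittaneh-Kosaki inequality for fractional powers in Schatten norms
\cite{KittanehKosaki}, a bound for Fredholm determinants \cite{Simon}, and a chain of trace norm
perturbation lemmas. The examples that separate the modes of convergence are then computed by hand.

We keep the two kinds of terms together. The covariance part of $\Sk$ then becomes an expression
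$D_\varphi(A,B)$ that is {\it linear} in a scalar function $\varphi$, and the same expression for
the function $s^2$ is $\|A-B\|_{\HS}^2$. Jensen's inequality gives $D_h\geq 0$ for nondecreasing convex $h$
vanishing at $0$. Since $0\leq \varphi''\leq 2/\ep$, it follows that
$0\leq D_\varphi(A,B)\leq \frac1\ep\|A-B\|^2_{\HS}$, which implies \eqref{eq:original}.

The ingredients have antecedents. Yun \cite{Yun} treats Gaussian entropic transport through the
singular values of $A^{1/2}B^{1/2}$, and our $\varphi'$ is his spectral shrinkage function after a rescaling of $\ep$.
The inequality $D_h\geq0$ is classical in substance: it can be deduced from Horn's inequality \cite{Horn}
or from the arithmetic-geometric mean inequality of Bhatia and Kittaneh \cite{BhatiaKittaneh}.
We use neither, and prove it directly by the averaging argument behind Peierls' inequality
(see \cite{Carlen}). On $\R^d$, Brugnerotto, Lavenant and Zhang \cite{BLZ} recently computed the
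Hessian of the Gaussian Sinkhorn divergence on the diagonal, which gives an infinitesimal
version of our bounds. To our knowledge, the global two-sided bound below has not appeared before.

{\bf Contributions of this work}
\begin{enumerate}
\item We prove Theorems 2 and 3 of \cite{Minh2021} in full, for all $\ep>0$ and all trace class
covariances, singular or not. Apart from the closed formula, the proof needs only the
spectral and singular value decompositions of compact operators and elementary inequalities.
All of it is in Section \ref{section:proofs-convergence}.

\item The same argument replaces \eqref{eq:original} by a sharp quadratic bound and supplies
a converse. This characterizes the Gaussian sequences that converge in $\Sk$.

\item As supplements, we give a short proof of the continuity estimates of \cite{Minh2021},
with smaller constants, and derive the rate $n^{-1}$ for empirical Gaussian measures on an RKHS.
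\end{enumerate}

\section{Background and previous work}
\label{section:background}

Let $\Hcal$ be a real separable Hilbert space and let $\mu,\nu$ be Borel probability measures on
$\Hcal$ with finite second moments. With $\gamma$ ranging over the couplings of $\mu$ and $\nu$,
the {\it 2-Wasserstein distance} is given by $\W_2^2(\mu,\nu)=\inf_\gamma\E_\gamma\|x-y\|^2$.

{\bf The entropic cost and its debiased form}. Fix $\ep>0$ for the rest of the paper, write $\KL$ for
relative entropy, and set
\begin{align}
\OT(\mu,\nu)&=\inf_{\gamma}\big\{\E_\gamma\|x-y\|^2+\ep\,\KL(\gamma\,\|\,\mu\otimes\nu)\big\},
\\
\Sk(\mu,\nu)&=\OT(\mu,\nu)-\tfrac12\OT(\mu,\mu)-\tfrac12\OT(\nu,\nu).
\label{eq:sinkhorn}
\end{align}
The following formula is the only result on optimal transport that our proofs use.
It is likewise quoted, as the starting point, in \cite{Minh2021}.

\begin{theorem}[\textbf{Entropic cost between Gaussian measures}, \cite{Minh2020}]
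\label{theorem:formula}
For any Gaussian measures $\Ncal(m_A,A)$ and $\Ncal(m_B,B)$ on $\Hcal$,
\begin{align}
\OT[\Ncal(m_A,A),\Ncal(m_B,B)]&=\|m_A-m_B\|^2+\Tr(A)+\Tr(B)
\nonumber\\
&\quad-\frac{\ep}{2}\Tr(M)+\frac{\ep}{2}\log\det\Big(I+\frac12M\Big),
\end{align}
where $M=\big(I+\frac{16}{\ep^2}A^{1/2}BA^{1/2}\big)^{1/2}-I$. The Fredholm determinant
$\det(I+\frac12M)$ is the product of $1+\frac12\lambda$ over the eigenvalues $\lambda$ of $M$.
\end{theorem}

{\bf Notation}. The operator, Hilbert-Schmidt and trace norms are written $\|\cdot\|$,
$\|\cdot\|_{\HS}$ and $\|\cdot\|_{\tr}$. The covariances of Gaussian measures on $\Hcal$ are
the self-adjoint, positive, trace class operators, and they form the set $\Sym^+(\Hcal)\cap\Tr(\Hcal)$.
Eigenvalues and singular values are repeated according to multiplicity. The operator
$u\otimes v$ sends $w$ to $\la v,w\ra u$, so $\|u\otimes v\|_{\HS}=\|u\|\,\|v\|$.

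\section{Convergence in Sinkhorn divergence}
\label{section:main}

The main result compares $\Sk$ with the squared Hilbert-Schmidt distance in both directions.
The dimension of $\Hcal$ may be finite or infinite.

\begin{theorem}[\textbf{Sinkhorn divergence and Hilbert-Schmidt distance}]
\label{theorem:main}
Let $m_A,m_B\in\Hcal$, $A,B\in\Sym^+(\Hcal)\cap\Tr(\Hcal)$ and $R=\max(\|A\|,\|B\|)$. Then
\begin{equation}
\label{eq:main}
\frac{\ep\,\|A-B\|_{\HS}^2}{\ep^2+16R^2}
\;\leq\;\Sk[\Ncal(m_A,A),\Ncal(m_B,B)]-\|m_A-m_B\|^2
\;\leq\;\frac{\|A-B\|_{\HS}^2}{\ep}.
\end{equation}
In particular, \eqref{eq:original} holds, even with $\frac1\ep$ in place of $\frac3\ep$.
For Gaussian measures $\Ncal(m_N,A_N)$ and $\Ncal(m,A)$ on $\Hcal$, as $N\to\infty$,
\begin{equation}
\label{eq:iff}
\Sk[\Ncal(m_N,A_N),\Ncal(m,A)]\to0
\iff \|m_N-m\|\to0\ \text{ and }\ \|A_N-A\|_{\HS}\to0.
\end{equation}
\end{theorem}

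The next statement is Theorem 3 of \cite{Minh2021}, with the examples given there.

\begin{theorem}[\textbf{Comparison with Wasserstein and operator norm convergence}]
\label{theorem:strict}
Let $\dim(\Hcal)=\infty$, and let $P_N$ be an orthogonal projection of rank $N$.
\begin{enumerate}
\item[(i)] If $\W_2[\Ncal(m_N,A_N),\Ncal(m,A)]\to0$, then $\Sk[\Ncal(m_N,A_N),\Ncal(m,A)]\to0$.

\item[(ii)] The converse fails. For $A_N=\frac1NP_N$ and $A=0$, we have
$\|A_N-A\|_{\HS}\to0$, $\|A_N-A\|_{\tr}=1$, and
\[
\Sk[\Ncal(0,A_N),\Ncal(0,A)]\to0,\qquad \W_2[\Ncal(0,A_N),\Ncal(0,A)]=1.
\]

\item[(iii)] The operator norm does not control $\Sk$. For $A_N=\frac{1}{\sqrt N}P_N$ and $A=0$, we have
$\|A_N-A\|\to0$, $\|A_N-A\|_{\HS}=1$, and
\[
\Sk[\Ncal(0,A_N),\Ncal(0,A)]\to\frac1\ep.
\]
\end{enumerate}
\end{theorem}

{\bf Discussion of results}. Parts (i) and (ii) say that Sinkhorn convergence is {\it strictly weaker}
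than Wasserstein convergence. Part (iii) also shows that the constant $\frac1\ep$ in \eqref{eq:main} is
optimal. This limit is printed as $\frac4\ep$ in the arXiv version of \cite{Minh2021}. The slip is harmless:
the expression obtained there is $\frac\ep4\cdot\frac14(\frac4\ep)^2$, which equals $\frac1\ep$.
Nonnegativity of $\Sk$ is contained in \eqref{eq:main} and is not assumed in its proof.

{\bf Perturbation of both arguments}. The two-sample bounds in \cite{Minh2021} require continuity
away from the diagonal as well. Theorems 4 and 5 of that paper give the following estimates with
$\frac6\ep$ and $\frac3\ep$ where we have $\frac2\ep$ and $\frac1\ep$. We state them for centered measures,
since the means only add $\|m_A-m_B\|^2$ to $\OT$ and to $\Sk$.

\begin{theorem}[\textbf{Continuity in the covariance operators}]
\label{theorem:continuity}
For $A,B,A',B'\in\Sym^+(\Hcal)\cap\Tr(\Hcal)$,
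\begin{align}
&\big|\OT[\Ncal(0,A'),\Ncal(0,B')]-\OT[\Ncal(0,A),\Ncal(0,B)]\big|
\nonumber\\
&\qquad\leq\|A'-A\|_{\tr}+\|B'-B\|_{\tr}
\nonumber\\
&\qquad\quad+\frac2\ep\big[\|A'\|_{\HS}\|B'-B\|_{\HS}+\|B\|_{\HS}\|A'-A\|_{\HS}\big],
\label{eq:continuity-OT}
\\
&\big|\Sk[\Ncal(0,A'),\Ncal(0,B')]-\Sk[\Ncal(0,A),\Ncal(0,B)]\big|
\nonumber\\
&\qquad\leq\frac1\ep\big[\|A'\|_{\HS}+\|A\|_{\HS}+2\|B\|_{\HS}\big]\|A'-A\|_{\HS}
\nonumber\\
&\qquad\quad+\frac1\ep\big[2\|A'\|_{\HS}+\|B'\|_{\HS}+\|B\|_{\HS}\big]\|B'-B\|_{\HS}.
\label{eq:continuity-S}
\end{align}
\end{theorem}

\section{The RKHS setting: empirical Gaussian measures}
\label{section:RKHS}

We record one statistical consequence of the quadratic bound, under the hypotheses used for general kernels in
\cite{Minh2021}. Let $\rho$ be a Borel probability measure on a Polish space $\X$, and let $K$ be a continuous
positive definite kernel on $\X$ with $\int_\X K(x,x)^2d\rho(x)\leq\kappa^4$ for some $\kappa>0$.
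Let $\Hcal_K$ be its RKHS, which is separable, and let $\Phi(x)=K(x,\cdot)$. Write $m_\Phi$ and $C_\Phi$ for the mean
and covariance of $\Phi(x)$ under $\rho$. Given independent samples $x_1,\dots,x_n$ from $\rho$, put
\[
\hat m=\frac1n\sum_{i=1}^n\Phi(x_i),\qquad
\hat C=\frac1n\sum_{i=1}^n\Phi(x_i)\otimes\Phi(x_i)-\hat m\otimes\hat m.
\]

\begin{corollary}[\textbf{Rate of convergence of the empirical Gaussian measure}]
\label{corollary:RKHS}
Let $0<\delta<1$. Outside an event of probability at most $\delta$,
\begin{equation}
\Sk[\Ncal(\hat m,\hat C),\Ncal(m_\Phi,C_\Phi)]\leq
\frac{1}{n\delta^2}\Big(\kappa+\frac{4\kappa^2}{\sqrt\ep}\Big)^2.
\end{equation}
\end{corollary}

{\bf Discussion of results}. For fixed $\ep$, $\delta$ and $\kappa$, the bound for this quantity in
Theorem 11 of \cite{Minh2021} has order $n^{-1/2}$. The gain comes from the square in \eqref{eq:main}.
For estimating the divergence between two different measures, Theorem \ref{theorem:continuity}
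improves only the constants.

\section{Proofs of main results}
\label{section:proofs}

\subsection{Proofs of the convergence theorems}
\label{section:proofs-convergence}

Theorems \ref{theorem:main} and \ref{theorem:strict} follow from two short lemmas.
Fix $A,B\in\Sym^+(\Hcal)\cap\Tr(\Hcal)$. Let $(a_j)$ and $(b_j)$ be their eigenvalues, and let $(s_k)$ be the nonzero
singular values of $A^{1/2}B^{1/2}$, so that the $s_k^2$ are the nonzero eigenvalues of $A^{1/2}BA^{1/2}$.
The numbers $a_j,b_j,s_k$ lie in $[0,R]$, where $R=\max(\|A\|,\|B\|)$.
For $h\in C^2[0,\infty)$ with $h(0)=h'(0)=0$, define
\begin{equation}
D_h(A,B)=\sum_jh(a_j)+\sum_jh(b_j)-2\sum_kh(s_k).
\end{equation}
The series converge absolutely, because $h(s)=O(s^2)$ on $[0,R]$ and $\sum_ks_k^2=\Tr(AB)$.
The map $h\mapsto D_h$ is linear, and
\begin{equation}
\label{eq:square}
D_{s^2}(A,B)=\Tr(A^2)+\Tr(B^2)-2\Tr(AB)=\|A-B\|_{\HS}^2.
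\end{equation}

\begin{lemma}
\label{lemma:phi}
For $s\geq0$, let $r=\sqrt{\ep^2+16s^2}$ and
$\varphi(s)=\frac{r-\ep}{4}-\frac\ep4\log\frac{r+\ep}{2\ep}$. Then $\varphi(0)=\varphi'(0)=0$,
\begin{equation}
\label{eq:second-derivative}
\frac{2\ep}{\ep^2+16s^2}\leq\varphi''(s)\leq\frac2\ep,
\end{equation}
and $\Sk[\Ncal(m_A,A),\Ncal(m_B,B)]=\|m_A-m_B\|^2+D_\varphi(A,B)$.
\end{lemma}

\begin{proof}
Since $r'=16s/r$, we find
\[
\varphi'(s)=\frac{4s}{r+\ep},\qquad\varphi''(s)=\frac{4\ep}{r(r+\ep)}.
\]
The claims about $\varphi$ follow, because $r\geq\ep$ with equality at $s=0$.
The nonzero eigenvalues of $M$ in Theorem \ref{theorem:formula} are the values of $r/\ep-1$ at $s=s_k$.
That theorem therefore reads
\begin{equation}
\label{eq:OT-phi}
\OT[\Ncal(m_A,A),\Ncal(m_B,B)]=\|m_A-m_B\|^2+\Tr(A)+\Tr(B)-2\sum_k\varphi(s_k).
\end{equation}
For the pair $(A,A)$ the $s_k$ are the nonzero $a_j$, and for $(B,B)$ they are the nonzero $b_j$.
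On substituting into \eqref{eq:sinkhorn}, the traces cancel and the last claim follows.
\end{proof}

\begin{lemma}
\label{lemma:jensen}
Let $h\in C^2[0,\infty)$ satisfy $h(0)=h'(0)=0$. If $h''\geq0$ on $[0,R]$, then $D_h(A,B)\geq0$.
\end{lemma}

\begin{proof}
On $[0,R]$, the function $h$ is convex, nondecreasing and nonnegative.
Take orthonormal bases $(e_j)$ and $(f_j)$ of $\Hcal$ with $Ae_j=a_je_j$ and $Bf_j=b_jf_j$.
The singular value decomposition gives orthonormal systems $(u_k)$ and $(v_k)$ with
$A^{1/2}B^{1/2}v_k=s_ku_k$. From $\la x,y\ra\leq\frac12\|x\|^2+\frac12\|y\|^2$ we get
\[
s_k=\la A^{1/2}u_k,B^{1/2}v_k\ra
\leq\frac12\sum_j\la u_k,e_j\ra^2a_j+\frac12\sum_j\la v_k,f_j\ra^2b_j.
\]
The weights on the right sum to $1$. By monotonicity and Jensen's inequality,
\[
2h(s_k)\leq\sum_j\la u_k,e_j\ra^2h(a_j)+\sum_j\la v_k,f_j\ra^2h(b_j).
\]
Sum over $k$. All terms are nonnegative, and Bessel's inequality gives
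$\sum_k\la u_k,e_j\ra^2\leq1$ and $\sum_k\la v_k,f_j\ra^2\leq1$. Hence
$2\sum_kh(s_k)\leq\sum_jh(a_j)+\sum_jh(b_j)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:main}}]
By \eqref{eq:second-derivative}, Lemma \ref{lemma:jensen} applies to both
\[
h(s)=\frac{s^2}{\ep}-\varphi(s)\qquad\text{and}\qquad h(s)=\varphi(s)-\frac{\ep s^2}{\ep^2+16R^2}.
\]
By linearity, \eqref{eq:square} and Lemma \ref{lemma:phi}, the two resulting inequalities are exactly \eqref{eq:main}.

Since $\|A-B\|_{\HS}\leq\|A\|_{\HS}+\|B\|_{\HS}$, we obtain \eqref{eq:original} with constant $\frac1\ep$.
The implication $\Leftarrow$ in \eqref{eq:iff} is immediate from \eqref{eq:main}.
For $\Rightarrow$, put $t_N=\|A_N-A\|_{\HS}$. Then $\max(\|A_N\|,\|A\|)\leq\|A\|+t_N$, so
\[
\Sk[\Ncal(m_N,A_N),\Ncal(m,A)]\geq\|m_N-m\|^2+\ep\Big(\frac{t_N}{\ep+4\|A\|+4t_N}\Big)^2.
\]
The right side tends to zero only if $\|m_N-m\|\to0$ and $t_N\to0$.
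\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:strict}}]
(i) Let $(m+X,\,m_N+X+Z)$ be any coupling of $\Ncal(m,A)$ and $\Ncal(m_N,A_N)$.
Then $X$ and $Z$ are centered, and the coupling has cost $w^2=\|m_N-m\|^2+\E\|Z\|^2$.
Since $A_N-A=\E[X\otimes Z+Z\otimes X+Z\otimes Z]$, the Cauchy-Schwarz inequality gives
\[
\|m_N-m\|\leq w,\qquad\|A_N-A\|_{\HS}\leq2w\sqrt{\Tr(A)}+w^2.
\]
Take the infimum over couplings and apply \eqref{eq:main}.

(ii) Here $\|A_N\|_{\HS}^2=\frac1N$ and $\|A_N\|_{\tr}=1$. By \eqref{eq:main}, the divergence lies between $0$ and
$\frac{1}{\ep N}$. As $\Ncal(0,A)$ is the point mass at the origin, $\W_2^2=\Tr(A_N)=1$.

(iii) Here $\|A_N\|_{\HS}=1$ and $\|A_N\|^2=\frac1N$. By \eqref{eq:main}, the divergence lies between
$\frac{\ep}{\ep^2+16/N}$ and $\frac1\ep$.
\end{proof}

\subsection{Proof of the continuity estimates}

This subsection and the next are not needed for Theorems \ref{theorem:main} and \ref{theorem:strict}.
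Write $G(A,B)=\sum_k\varphi(s_k)$. An operator and its adjoint have the same nonzero singular values,
so $G(A,B)=G(B,A)$.

\begin{lemma}
\label{lemma:lipschitz}
For $A,B,B'\in\Sym^+(\Hcal)\cap\Tr(\Hcal)$,
\[
|G(A,B')-G(A,B)|\leq\frac1\ep\|A\|_{\HS}\|B'-B\|_{\HS}.
\]
\end{lemma}

\begin{proof}
The function $g(t)=\varphi(\sqrt t)$ has derivative $2/(\ep+\sqrt{\ep^2+16t})$. It is therefore
concave and $\frac1\ep$-Lipschitz on $[0,\infty)$, with $0\leq g(t)\leq t/\ep$.
Let $T=A^{1/2}BA^{1/2}$ and $T'=A^{1/2}B'A^{1/2}$, and let $(w_k)$ be an orthonormal eigenbasis of $T$.
Then $G(A,B)=\sum_kg(\la w_k,Tw_k\ra)$. Expanding each $w_k$ in an eigenbasis of $T'$ and using
Jensen's inequality, we get
\[
G(A,B')=\sum_k\la w_k,g(T')w_k\ra\leq\sum_kg(\la w_k,T'w_k\ra).
\]
The operator $\Delta=B'-B$ is self-adjoint, so $|\la x,\Delta x\ra|\leq\la x,|\Delta|x\ra$ for all $x$. Hence
\[
G(A,B')-G(A,B)\leq\frac1\ep\sum_k\big|\la A^{1/2}w_k,\Delta A^{1/2}w_k\ra\big|
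\leq\frac1\ep\Tr(A|\Delta|)\leq\frac1\ep\|A\|_{\HS}\|\Delta\|_{\HS}.
\]
(The passage through $\Tr(A|\Delta|)$ also occurs in \cite{Minh2021}.) Now exchange $B$ and $B'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:continuity}}]
Comparing both terms with $G(A',B)$, Lemma \ref{lemma:lipschitz} and symmetry give
\begin{equation}
\label{eq:G}
|G(A',B')-G(A,B)|\leq\frac1\ep\big[\|A'\|_{\HS}\|B'-B\|_{\HS}+\|B\|_{\HS}\|A'-A\|_{\HS}\big].
\end{equation}
Together with \eqref{eq:OT-phi}, this proves \eqref{eq:continuity-OT}. For \eqref{eq:continuity-S}, apply
\eqref{eq:G} to each of the three terms of $D_\varphi(A,B)=G(A,A)+G(B,B)-2G(A,B)$.
\end{proof}

\subsection{Proof for the RKHS setting}

\begin{proof}[\textbf{Proof of Corollary \ref{corollary:RKHS}}]
Since $\|\Phi(x)\|^2=K(x,x)$, we have $\E\|\Phi\|^4\leq\kappa^4$, $\E\|\Phi\|^2\leq\kappa^2$ and $\|m_\Phi\|\leq\kappa$.
Put $z=\hat m-m_\Phi$ and $U=\frac1n\sum_i\Phi(x_i)\otimes\Phi(x_i)-\E[\Phi\otimes\Phi]$.
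Each is an average of $n$ independent centered vectors in a Hilbert space, so
$\E\|z\|^2\leq\kappa^2/n$ and $\E\|U\|_{\HS}^2\leq\kappa^4/n$. From
\[
\hat C-C_\Phi=U-z\otimes m_\Phi-m_\Phi\otimes z-z\otimes z
\]
we obtain $\E\|\hat C-C_\Phi\|_{\HS}\leq3\kappa^2/\sqrt n+\kappa^2/n\leq4\kappa^2/\sqrt n$.
By \eqref{eq:main}, the square root of the divergence is at most $\|z\|+\ep^{-1/2}\|\hat C-C_\Phi\|_{\HS}$.
The expectation of this sum is at most $(\kappa+4\kappa^2/\sqrt\ep)/\sqrt n$, and Markov's inequality
completes the proof.
\end{proof}

\end{document}
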